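# An exact composition law for spectral form factors in the scaling theory of scrambling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaling theory of scrambling models an evolution operator by a Poisson-kernel random matrix, but this ensemble is not closed under multiplication. We show that the spectral form factor of any product of independent matrices from the ensemble, in any dimension $N$, is an explicit function averaged over one scalar random time. This gives the exact form factor of the Cauchy process, the continuum limit of such products. At fixed time and large $N$, it exceeds the scaling prediction at low orders and falls below it across a window of Heisenberg times, following an arcsine law. The scaling forms are therefore not lower bounds at all orders. We prove a replacement bound for processes with independent increments that share the analyticity property of the Poisson kernel. At each fixed order and time, the Cauchy process attains this bound up to a term that stays bounded as $N\to\infty$.

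## 1 Introduction

The spectral form factor (SFF) records both how a quantum system loses memory of its initial condition and how its levels acquire random-matrix correlations. Kalsi, Romito and Schomerus [1] proposed a single-parameter description of this approach to ergodicity, in which the evolution operator follows the Poisson kernel [2, 3]. They put forward the resulting form factors as lower bounds for unitarily invariant dynamics. Their example of inefficient scrambling is a Cauchy process, built by multiplying many matrices from the same ensemble. They computed its first-order SFF and studied higher orders numerically.

For Brownian motion on the unitary group, the SFF is known exactly at all orders [4, 5]. The solution in Ref. [4] uses the structure of cyclic Pólya ensembles, which are closed under products [6]. The Poisson kernel lacks this closure. Invariant jump processes have been analysed at the level of the limiting density of states [7], and sums of heavy-tailed invariant matrices through their extreme eigenvalues [8]. Separately, Andreev and Altshuler [9] and Winer and Swingle [10] predicted, by sigma-model and semiclassical arguments, that slow early relaxation leaves a trace near the Heisenberg time.

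In this work, we ask what happens to the scaling form factor when several scaling evolutions are run one after another. We find that multiplying the matrices corresponds to adding independent scalar random times. The resulting formula holds for every dimension, order and number of factors. To our knowledge, the higher-order SFFs were not previously known either for these products or for the Cauchy process.

The formula changes the assessment of that process. Its SFF violates the proposed bound at some order for every $N\ge2$ and every positive time. At large $N$ we determine the violation on the Heisenberg scale, which gives a rigorous instance of the effect anticipated in Refs. [9, 10]. Moreover, among invariant processes with independent increments that share the analyticity property of the Poisson kernel, the Cauchy process has the smallest first-order SFF.

Section 2 fixes the setting and Section 3 derives the composition law. Section 4 compares it with the scaling forms, and Section 5 gives the replacement bound. We conclude in Section 6. The appendices contain the longer estimates.

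## 2 Background and objective

### 2.1 The scaling ensemble

The scaling ensemble at time $t>0$ consists of the matrices

$$U=(a\mathbb 1+V)(\mathbb 1+aV)^{-1},\qquad a=e^{-t/2},\tag{1}$$

with $V$ from the $N\times N$ circular unitary ensemble (CUE). Its eigenvalues $\lambda_j=e^{i\phi_j}$ have joint density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|^2\prod_j|1-a\lambda_j|^{-2N}$. Averaging over the overall phase of $V$ gives the analyticity property [3]

$$\overline{f(U)}=f(e^{-t/2}\mathbb 1)\tag{2}$$

for every polynomial $f$ in the entries of $U$. In particular, the normalized density of states is $P_t(\phi)/2\pi$, where

$$P_t(\phi)=\frac{\sinh(t/2)}{\cosh(t/2)-\cos\phi}.$$

The SFF of order $n\ge1$ is $K_n=\overline{|\mathrm{tr}\,U^n|^2}$. Write $[(a+v)/(1+av)]^n=\sum_q c_{q,n}v^q$. The CUE covariances of traces give the result of Ref. [1] in the form

$$K_n^{\rm sc}(t)=N^2e^{-nt}+S_n(t),\qquad S_n(t)=\sum_{q\ge1}\min(q,N)\,c_{q,n}^2 .\tag{3}$$

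### 2.2 Products and the Cauchy process

We study

$$U=u_L\cdots u_1,\qquad t=t_1+\dots+t_L,\tag{4}$$

where the $u_r$ are independent scaling matrices with times $t_r>0$. The Cauchy process is the limit $\max_r t_r\to0$ at fixed $t$.

Averaging one factor at a time shows that every such product obeys Eq. (2). All products with the same $t$ thus share one density of states, and their SFFs can be compared without unfolding. Our objective is to find how $K_n$ depends on the division of $t$.

## 3 Composition law of the spectral form factor

### 3.1 Character averages

For an integer list $\ell=(\ell_0,\dots,\ell_{N-1})$, let $\chi_\ell(U)=\det[\lambda_i^{\ell_j}]/\det[\lambda_i^{j}]$. This vanishes if two entries coincide, and otherwise is an irreducible character up to sign. In the latter case let $g_\ell(t)=\overline{\chi_\ell}/\chi_\ell(\mathbb 1)$ in the ensemble (1). By Schur's lemma, the product (4) has

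$$\overline{\chi_\ell(U)}=\chi_\ell(\mathbb 1)\prod_r g_\ell(t_r).\tag{5}$$

The character expansion of the Poisson kernel goes back to Hua [2]. We need it in a form whose size does not grow with $N$.

Let $\chi^p_h$ denote the list $(0,\dots,N-1)$ with the entry $h$ replaced by an integer $p$ outside this range. It is a homogeneous polynomial of degree $|p-h|$ in the entries of $U$ if $p\ge N$, and in those of $U^\dagger$ if $p<0$. Equation (2) and Weyl's dimension formula give

$$\overline{\chi^p_h}=a^{|p-h|}\frac{\Pi(p)}{\Pi'(h)\,(p-h)},\qquad \Pi(z)=\prod_{j=0}^{N-1}(z-j).\tag{6}$$

Now replace several entries $h_i$ by integers $p_i$ outside the range. Let $\mathbf b_p$ be the column of Fourier moments $\int\lambda^{p-i}|1-a\lambda|^{-2N}d\phi$, with $0\le i<N$, and let $T=(\mathbf b_0,\dots,\mathbf b_{N-1})$. Andréief's identity gives $\overline{\chi_\ell}=\det[T^{-1}\mathbf b_{\ell_j}]$.

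The unreplaced columns of this determinant are unit vectors, so it reduces to $\det[\,\overline{\chi^{p_i}_{h_j}}\,]$. This is the Giambelli property of Ref. [11]. Inserting Eq. (6) and dividing by the value at $a\to1$, we obtain

$$g_\ell(t)=\frac{\det\big[a^{|p_i-h_j|}/(p_i-h_j)\big]}{\det\big[1/(p_i-h_j)\big]}.\tag{7}$$

Each $g_\ell$ is smooth with $g_\ell(0)=1$, so the product in Eq. (5) tends to $e^{tg_\ell'(0)}$ as $\max_r t_r\to0$. By compactness and the Peter–Weyl theorem, the laws converge to a convolution semigroup. This defines the Cauchy process.

### 3.2 Derivation of the spectral form factor

Multiplying $\chi_\ell$ by $\mathrm{tr}\,U^{\pm n}$ shifts one entry of $\ell$ by $\pm n$ and sums over the choice of entry. Hence $|\mathrm{tr}\,U^n|^2$ is a sum over pairs $(h,h')$, in which $h$ is raised to $p=h+n$ and $h'$ is lowered to $p'=h'-n$.

The pairs with $h=h'$ contribute $N$. Those with $h'=h+n$ are transpositions and contribute $-\max(N-n,0)$. Any other pair produces a repeated entry unless $p\ge N$ and $p'<0$.

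For the surviving pairs, write $h=N-1-k$ and $h'=l$, with $0\le k,l<\min(n,N)$. Set

$$m=p-h'=h-p'=n+N-1-k-l\ge1,$$

$$d_k=\frac{(N+n-k-1)!}{n\,k!\,(n-k-1)!\,(N-k-1)!}.$$

At $a=1$, Eq. (6) gives $\chi_h^p(\mathbb 1)=(-1)^kd_k$ and $\chi_{h'}^{p'}(\mathbb 1)=(-1)^ld_l$. The $2\times2$ determinants then yield $\chi_\ell(\mathbb 1)=(-1)^{k+l}d_kd_l(1-n^2/m^2)$ and

$$g_\ell(s)=g_s(n,m)\equiv\frac{m^2e^{-ns}-n^2e^{-ms}}{m^2-n^2}.\tag{8}$$

We extend $g_s$ to $m=n$ by continuity. That case is $h=h'$ and carries zero weight, so it may be included in the sum:

$$K_n=\min(n,N)+\sum_{k,l}(-1)^{k+l}d_kd_l\Big(1-\frac{n^2}{m^2}\Big)G(n,m).\tag{9}$$

Here

$$G(n,m)=\prod_r g_{t_r}(n,m)\ \ \text{(products)},\qquad G(n,m)=e^{-tnm/(n+m)}\ \ \text{(Cauchy process)}.\tag{10}$$

For $n=1$, the Cauchy case gives $K_1=1+(N^2-1)e^{-Nt/(N+1)}$, in agreement with Ref. [1].

### 3.3 Interpretation as a random time

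The sum (9) alternates in sign, but it can be rewritten with positive terms. Define

$$J_n(x)=\sum_k(-1)^kd_k\,e^{-(n+N-1-2k)x/2}.$$

Since $\mathrm{tr}\,U^n=\sum_h\chi_h^{h+n}$, we have $J_n(0)=N$. Comparing Eq. (9) for $L=1$ with Eq. (3) gives

$$S_n(x)=\min(n,N)-\sum_{k,l}(-1)^{k+l}d_kd_l\frac{n^2}{m^2}e^{-mx},\qquad S_n''=-n^2J_n^2 .\tag{11}$$

Thus $S_n$ is concave and increases from $0$ to $\min(n,N)$. A related representation by a squared Jacobi polynomial holds for Brownian motion [4].

Next, take independent exponential variables $E_r,E_r'$ of mean $1/n$, and put

$$X=\sum_rX_r,\qquad X_r=\begin{cases}t_r-E_r+E_r',&E_r<t_r,\\0,&\text{otherwise.}\end{cases}\tag{12}$$

Denoting their average by angular brackets, we find

$$\langle e^{-mX_r}\rangle=e^{-nt_r}+\frac{n}{n+m}\int_0^{t_r}n\,e^{-ns-m(t_r-s)}ds=g_{t_r}(n,m).$$

For the Cauchy process, let $X$ instead be a sum of independent exponentials of mean $1/n$, whose number is Poisson distributed with mean $nt$. In both cases $G(n,m)=\langle e^{-mX}\rangle$, and Eqs. (9) and (11) combine into our main result.

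**Result 1.** *For all $N,n\ge1$, for every product (4) and for the Cauchy process,*

$$\boxed{K_n=\big\langle S_n(X)+J_n(X)^2\big\rangle .}\tag{13}$$

The dimension enters only through the function being averaged, and the division of time only through $X$. Appendix D extends the formula to unequal orders, which determines the full two-level correlation function.

Since $g_s(n,m)=e^{-ms}+O(m^2)$, the random time has mean $t$. It vanishes with probability $e^{-nt}$, and this event supplies exactly the term $N^2e^{-nt}$. Therefore

$$K_n-K_n^{\rm sc}=B_n-R_n,\qquad B_n=\langle J_n(X)^2;\,X>0\rangle,\quad R_n=S_n(t)-\langle S_n(X)\rangle .\tag{14}$$

Both $B_n$ and $R_n$ are nonnegative, the latter by Jensen's inequality.

## 4 Applications

### 4.1 Duality between short and long times

The two terms in Eq. (14) balance exactly. Equation (9) can be written as

$$K_n-\min(n,N)=\sum_mW_{nm}\,(n^{-2}-m^{-2})\,G(n,m),$$

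where $W_{nm}$ is the sum of $-\Pi(p)\Pi(p')/[\Pi'(h)\Pi'(h')]$ over the pairs with given $n$ and $m$. Exchanging $h$ and $h'$ at fixed $p,p'$ exchanges $n$ and $m$, so $W$ is symmetric. So is $G$, and the summand is antisymmetric.

The double sum over $n,m$ converges absolutely, because $|n-m|<N$, the weights grow polynomially, and $G$ decays exponentially. Hence $\sum_n[K_n-\min(n,N)]=0$. This is the sum rule discussed in Ref. [10], realized here by cancellation in pairs.

At first order, $K_1=1+(N^2-1)G(1,N)$. For $N\ge2$ we have $g_s(1,N)=e^{-s}[1+f(s)]$ with $f(s)=(1-e^{-(N-1)s})/(N^2-1)$. This function is positive and strictly subadditive, and $f(t)<t/(N+1)$. It follows that $K_1>K_1^{\rm sc}$ both for $L\ge2$ and for the Cauchy process.

**Result 2.** *Let $N\ge2$ and $t>0$. For every product with $L\ge2$, and for the Cauchy process, $\sum_{n\ge1}(K_n-K_n^{\rm sc})=0$ and $K_1>K_1^{\rm sc}$. Consequently $K_n<K_n^{\rm sc}$ for some $n$.*

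For example, the Cauchy process with $N=n=2$ has $K_2=2+5e^{-6t/5}-3e^{-2t/3}$, whereas $K_2^{\rm sc}=2-4e^{-t}+10e^{-2t}-4e^{-3t}$. At $t=3$ these are $1.731$ and $1.825$.

### 4.2 The Cauchy process: early excess

At low orders the term $B_n$ dominates. Appendix A proves the following.

**Result 3.** *There is an absolute constant $C$ such that the Cauchy process obeys, for all $N,n\ge1$ and $t>0$,*

$$\big|K_n-K_n^{\rm sc}-Nnt\,e^{-nt}\big|\le C\,\frac{\min(n,N)}{\sqrt{1+nt}}.\tag{15}$$

*Moreover, at fixed $t$, $\sup_n|K_n/K_n^{\rm sc}-1|\to0$ as $N\to\infty$.*

At fixed $t$, the excess is much larger than the CUE value $\min(n,N)$ when $nt-\ln N\to-\infty$, and much smaller when $nt-\ln N\to+\infty$. This identifies the Thouless time as $n\simeq t^{-1}\ln N$. In relative terms, the Cauchy process reproduces the entire dip, ramp and plateau of the scaling theory.

### 4.3 The Cauchy process: late deficit

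The local Heisenberg time $NP_t(\phi)$ varies around the unit circle between $N\tau_-$ and $N\tau_+$, where

$$\tau_-=\tanh(t/4),\qquad\tau_+=\coth(t/4).$$

The early excess is compensated in this window, as we prove in Appendix B. We write $[x]_+=\max(x,0)$.

**Result 4.** *Consider the Cauchy process at fixed $t>0$, and let $N\to\infty$ with $n/N\to\tau\in(0,\infty)$. If $\tau_-<\tau<\tau_+$, then*

$$K_n-K_n^{\rm sc}\to-\frac{t}{4\sinh^2(t/2)}\;\frac{1}{\pi\sqrt{(\tau_+-\tau)(\tau-\tau_-)}}.\tag{16}$$

*If $\tau\notin[\tau_-,\tau_+]$, the limit is zero. At the edges, if*

$$n=\tau_\pm N\mp z\,\frac{\sqrt{t\tau_\pm N/2}}{\sinh(t/2)}+o(\sqrt N)$$

*with $z$ fixed, then*

$$\frac{K_n-K_n^{\rm sc}}{N^{1/4}}\to-\frac{(2t)^{3/4}}{3\pi\tau_\pm^{1/4}\sinh(t/2)}\Big(\big\langle[z-Z]_+^{3/2}\big\rangle-[z]_+^{3/2}\Big)<0,\tag{17}$$

*where $Z$ is a standard Gaussian variable.*

The second factor in Eq. (16) is the arcsine density, which is the law of $P_t(\phi)$ when $\phi$ is drawn from the density of states. Integrated over $n$, Eq. (16) gives a deficit $Nt/[4\sinh^2(t/2)]$. This equals $\sum_nNnt\,e^{-nt}$, the total early excess. Equation (17) shows that the violation of the scaling bound grows without limit with $N$.

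## 5 A chaos bound for analytic processes

We now ask whether another process could avoid the early excess. Call a process on the unitary group *analytic* if $U(0)=\mathbb 1$, its increments $U(t)U(s)^{-1}$ over disjoint intervals are independent, and each increment obeys Eq. (2) with time $t-s$. Examples are the Cauchy process, and diagonal matrices whose phases perform a common or independent scalar Cauchy motions.

Divide $t$ into steps of length $\Delta$, with increments $u_r$. By Eq. (2), the average of $\mathrm{tr}\,U^n$ given $u_r$ is $e^{-n(t-\Delta)/2}\,\mathrm{tr}\,u_r^n$. After centering, these conditional averages are projections onto mutually orthogonal subspaces, as in Hájek's method [12]. Bessel's inequality gives

$$K_n-N^2e^{-nt}\ge e^{-n(t-\Delta)}\sum_r\mathrm{Var}(\mathrm{tr}\,u_r^n).\tag{18}$$

For one increment, put $Y=N-\mathrm{tr}\,u^n$ and $b=e^{-n\Delta/2}$. Equation (2) gives $\overline Y=N(1-b)$ and $\overline{Y^2}=N^2(1-b)^2$. Using $|Y|^2=2(\mathrm{Re}\,Y)^2-\mathrm{Re}(Y^2)$, we get

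$$\mathrm{Var}(\mathrm{tr}\,u^n)=2\overline{(\mathrm{Re}\,Y)^2}-2N^2(1-b)^2.$$

Now $\mathrm{Re}\,Y=\sum_j(1-\cos n\phi_j)$. The diagonal terms of its square are fixed by Eq. (2), since $2(1-\cos\alpha)^2=3-4\cos\alpha+\cos2\alpha$. They contribute $N(3-4b+b^2)$, and so

$$\mathrm{Var}(\mathrm{tr}\,u^n)=Nn\Delta+2\overline{D_n}+O(\Delta^2),\qquad D_n=\sum_{i\ne j}(1-\cos n\phi_i)(1-\cos n\phi_j)\ge0 .\tag{19}$$

We insert this into Eq. (18) and let $\Delta\to0$.

If the increments are also unitarily invariant and $N\ge2$, the first order can be treated exactly. The quantity $(K_1-1)/(N^2-1)$ is then multiplicative over increments, as in Eq. (5). By Eq. (19), each step contributes at least $1-\Delta N/(N+1)-O(\Delta^2)$. We arrive at the following bounds, with the equality case proved in Appendix C.

**Result 5.** *Every analytic process obeys, for all $N,n\ge1$ and $t>0$,*

$$K_n(t)\ge e^{-nt}\,(N^2+Nnt).\tag{20}$$

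*If its increments are unitarily invariant and $N\ge2$, then also*

$$K_1(t)\ge1+(N^2-1)\,e^{-Nt/(N+1)}.\tag{21}$$

*If they are in addition stationary, equality in Eq. (21) at one time $t>0$ holds only for the Cauchy process.*

By Eqs. (3) and (15), the Cauchy process exceeds the bound (20) by at most a constant times $\min(n,N)$. The term $Nnt$ is therefore sharp.

It also follows that, for $N\ge2$, no process with independent, unitarily invariant increments follows the ensemble (1) at all times. Indeed, $\overline{U(s)^{\otimes k}}=e^{-ks/2}\mathbb 1$ is invertible for every $k$, so independence would force the increments to obey Eq. (2). Then Eq. (21) would contradict the strict inequality in Result 2.

## 6 Conclusions and Outlook

We have shown that composing scaling evolutions amounts, for two-level statistics, to adding independent random times. Values of the random time near zero produce an early excess in the SFF, and its fluctuations around the mean produce a compensating deficit at the Heisenberg scale. Within the class of analytic processes the excess cannot be avoided, and the Cauchy process has the least of it to leading order in $N$.

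These results do not address the numerical agreement of unfolded Brownian motion with the scaling forms [1], since Brownian motion has a different density of states and is not analytic. Equation (7) also determines all higher correlations of the products. Whether these admit a positive representation like Eq. (13) remains open, as does the extension to systems with time-reversal symmetry.

## Appendix A: Early excess

### A.1 A differential equation

Set $\tau=n/N$ and $y(x)=2\sinh(x/2)J_n(x)$. Then

$$y''+N^2\omega y=0,\qquad \omega(x)=\tfrac14\big[2\tau\coth(x/2)-1-\tau^2\big].\tag{22}$$

To check this, note that $N^2\omega=nN/(1-e^{-x})-(n+N)^2/4$. Comparing coefficients of $e^{-(n+N-2k)x/2}$ reduces Eq. (22) to

$$k(n+N-k)\,d_k=(n-k)(N-k)\,d_{k-1},$$

which holds with $d_{-1}=d_{\min(n,N)}=0$.

Since $\omega'=-\tau/[4\sinh^2(x/2)]$, Eq. (11) reads $S_n''=\tau N^2\omega'y^2$. Therefore

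$$S_n'=\tau\,(y'^2+N^2\omega y^2),\tag{23}$$

because both sides have the same derivative and vanish at infinity. As $y=Nx+O(x^2)$, we have $S_n'(0)=nN$. Integrating Eq. (11) now gives

$$\int_0^\infty J_n^2\,dx=\frac Nn,\qquad\int_0^\infty n^2xJ_n^2\,dx=\min(n,N).\tag{24}$$

### A.2 Proof of Result 3

Let $\theta=nt$ and $\pi_j(s)=e^{-s}s^j/j!$. On $x>0$, the variable $X$ has density $n\rho(nx)$, where

$$\rho(s)=\sum_{j\ge0}\pi_{j+1}(\theta)\pi_j(s),\qquad \rho'(s)=\sum_{j\ge0}[\pi_{j+2}(\theta)-\pi_{j+1}(\theta)]\,\pi_j(s).$$

In particular $\rho(0)=\theta e^{-\theta}$ and $|\rho'|\le1$.

For $\theta\ge1$ we have $\rho\le\max_j\pi_j(\theta)\le C\theta^{-1/2}$. For $s\le\theta/2$, splitting the second sum at $j=3\theta/4$ and using Poisson tail bounds gives $|\rho'(s)|\le Ce^{-c\theta}$. Together these imply $|\rho(s)-\rho(0)|\le Cs(1+\theta)^{-3/2}$ for all $s$ and $\theta$. With Eq. (24),

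$$|B_n-Nnt\,e^{-nt}|\le C\min(n,N)\,(1+nt)^{-3/2}.\tag{25}$$

Concavity and monotonicity give $S_n(x)\ge S_n(t)\min(1,x/t)$. Since $X$ has mean $t$ and variance $2t/n$,

$$0\le R_n\le S_n(t)\,\big\langle[1-X/t]_+\big\rangle\le S_n(t)\min\{1,(2nt)^{-1/2}\}.$$

This proves Eq. (15).

For the ratio, write $(a+e^{i\psi})/(1+ae^{i\psi})=e^{i\phi(\psi)}$, so that $\phi'=1/P_t(\phi)\le\tau_+$. By Parseval's identity, the weights $c_{q,n}^2$ form a probability distribution on $q\ge0$ with mean $n$ and second moment at most $\tau_+^2n^2$. The Paley–Zygmund inequality and Eq. (3) give $S_n(t)\ge\min(n,N)/(8\tau_+^2)$.

For $nt>\frac32\ln N$, we divide Eq. (15) by this lower bound. For smaller $n$, we divide by $N^2e^{-nt}\ge\sqrt N$. In both ranges the relative difference tends to zero uniformly.

## Appendix B: Late deficit

For $n$ of order $N$, Eq. (25) gives $B_n\to0$, so it remains to evaluate $R_n$. With $v=S_n'/N$,

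$$R_n=-N\Big\langle\int_t^Xv\,dx\Big\rangle .\tag{26}$$

The compound Poisson variable $X$ has $\langle|X-t|^k\rangle=O(N^{-k/2})$, and $(X-t)/\sqrt{2t/n}$ converges to $Z$. It leaves any fixed interval $\mathcal I$ around $t$ with exponentially small probability. Since $0\le S_n\le N$, we only need $v$ on such an interval.

### B.1 Leading order

With $\phi(\psi)$ defined as above at time $x$,

$$\sum_qc_{q,n}^2e^{iqs/n}=\int e^{in[\phi(\psi+s/n)-\phi(\psi)]}\frac{d\psi}{2\pi}\to\int e^{is\phi'(\psi)}\frac{d\psi}{2\pi}.$$

Thus $q/n$ converges in law to $\phi'(\psi)$ with $\psi$ uniform. Much finer asymptotics of the individual coefficients are known [13]. From Eq. (3),

$$\frac{S_n(x)}N\to\sigma(x)=\int\min\big(\tau,P_x(\phi)\big)\frac{d\phi}{2\pi}.$$

If $\omega(x)\le0$, then $P_x-\tau$ does not change sign and $\sigma=\min(\tau,1)$. Otherwise $P_x(\phi_0)=\tau$ for some $\phi_0\in(0,\pi)$. Using $\partial_xP_x=-\frac12\partial_\phi[\sin\phi/(\cosh(x/2)-\cos\phi)]$, we then find

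$$\sigma'(x)=\frac{\sin\phi_0}{2\pi[\cosh(x/2)-\cos\phi_0]}=\frac{\sqrt{\omega(x)}}\pi .\tag{27}$$

### B.2 An adiabatic invariant

To control $v$ pointwise we use a Liouville–Green argument. Put $w=\tau Ny^2$. Equations (22) and (23) give

$$v'=\omega'w,\qquad w''=2N^2(v-2\omega w).\tag{28}$$

Also, $v$ is positive and decreasing, with $v(x)\le1/x$ by concavity of $S_n$.

Where $\omega>0$, define

$$I=\frac v{\sqrt\omega},\qquad\epsilon=\frac{\omega'}{4N\omega^{3/2}},\qquad\tilde I=I+\frac{\epsilon w'}N .$$

Equation (23) implies $|w'|/N\le I$, and Eq. (28) implies $\tilde I'=\epsilon'w'/N$. Wherever $|\epsilon|\le\frac12$, we therefore have

$$|\tilde I-I|\le|\epsilon|\,I,\qquad|(\ln\tilde I)'|\le2|\epsilon'|.\tag{29}$$

### B.3 Proof of Result 4

Note that $4\omega(t)=(\tau_+-\tau)(\tau-\tau_-)$.

*Inside the window.* Here $\omega\ge c>0$ on a small fixed interval $\mathcal I$. Equation (29) gives $v=A_N[\sqrt\omega+O(N^{-1})]$ on $\mathcal I$ for some constant $A_N$. Integrating over $\mathcal I$ and comparing with Eq. (27) shows that $A_N\to1/\pi$.

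Taylor expansion in Eq. (26), with $\langle X-t\rangle=0$, then gives

$$R_n=-NA_N\,\frac tn\,\frac{\omega'(t)}{2\sqrt{\omega(t)}}+O(N^{-1/2}),$$

which yields Eq. (16).

*Outside the window.* Now $\omega\le-c$ on a fixed interval $\mathcal I'$ containing $\mathcal I$ in its interior. There $w''\ge4cN^2w$. The first relation in Eq. (28) and the bound on $v$ give $\int_{\mathcal I'}w=O(1)$.

Multiply the inequality by a smooth nonnegative cutoff supported in $\mathcal I'$ and equal to one on $\mathcal I$. Integrating by parts twice gives $\int_{\mathcal I}w=O(N^{-2})$. Hence $v$ is constant on $\mathcal I$ up to $O(N^{-2})$, and $R_n\to0$.

*At the edges.* The function $\omega$ has a simple zero $x_*$, given by $2\coth(x_*/2)=\tau+1/\tau$. The assumed form of $n$ means that $x_*=t+[z+o(1)]\sqrt{2t/n}$.

Take $\mathcal I=[t/2,2t]$. For $x<x_*$,

$$|\epsilon(x)|+\int_{t/2}^x|\epsilon'|\le CN^{-1}(x_*-x)^{-3/2}.$$

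For a large constant $C'$, Eq. (29) therefore gives $v=A_N[\sqrt\omega+O(N^{-1/3})]$ on $x\le x_*-C'N^{-2/3}$. Beyond this point, positivity and monotonicity give $v=O(A_NN^{-1/3})$. Thus

$$v=A_N\big[\sqrt{[\omega]_+}+O(N^{-1/3})\big]$$

uniformly on $\mathcal I$, and again $A_N\to1/\pi$. Linearizing $\omega$ at $x_*$ in Eq. (26), we obtain

$$R_n=\tfrac23NA_N\sqrt{|\omega'(x_*)|}\,\Big(\big\langle[x_*-X]_+^{3/2}\big\rangle-[x_*-t]_+^{3/2}\Big)+O(N^{1/6}).$$

The central limit theorem and the moment bounds now give Eq. (17). The sign follows from the strict form of Jensen's inequality.

## Appendix C: The case of equality

We use Hunt's theorem [14]. A continuous convolution semigroup on the unitary group determines, and is determined by, a drift, a nonnegative diffusion matrix and a Lévy measure $\Lambda$. We compensate jumps by $(u-u^\dagger)/2$. Continuity holds here by Eq. (2), and uniqueness makes the three data unitarily invariant. In particular, the drift is scalar.

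Let $\mathcal L$ be the generator evaluated at the identity. By Eq. (19), the decay rate of $K_1-1$ is

$$\frac N{N+1}-\frac{2\,\mathcal LD_1}{N^2-1}.$$

The function $D_1$ vanishes to fourth order at the identity, so $\mathcal LD_1=\int D_1\,d\Lambda$. Equality in Eq. (21) thus forces every jump to have a single eigenvalue $e^{i\phi}\ne1$. By invariance, the corresponding eigenvector is uniformly distributed.

Write $N\nu(d\phi)$ for the intensity of these jumps. Equation (2) gives, for all integers $n$,

$$-\frac{|n|}2=\frac{\mathcal L\,\mathrm{tr}\,U^n}{N}=i\beta n-\alpha n^2+\int(e^{in\phi}-1-in\sin\phi)\,\nu(d\phi),$$

where $\beta$ is the drift and $\alpha$ is a positive multiple of the trace of the diffusion matrix. The integral is $o(n^2)$, so $\alpha=0$ and there is no diffusion. Taking second differences in $n$ gives $\nu(d\phi)=d\phi/[8\pi\sin^2(\phi/2)]$, and then $\beta=0$.

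At most one process therefore attains equality, and the Cauchy process does. This also identifies it as a process of rank-one jumps, of the type constructed in Ref. [7].

## Appendix D: Unequal orders

Let $n>n'\ge1$ and $K_{n,n'}=\overline{\mathrm{tr}\,U^n\,\mathrm{tr}\,U^{-n'}}$. Put $\bar n=(n+n')/2$ and $\delta=(n-n')/2$. We expand as in Section 3.2, now with $p=h+n$ and $p'=h'-n'$.

Apart from the pairs with $h\neq h'$, $p\ge N$ and $p'<0$, every nonvanishing term is a homogeneous polynomial in $U$ of degree $n-n'$. By Eq. (2), these terms contribute $Ae^{-\delta t}$, with $A$ depending only on $N,n,n'$.

For the remaining pairs, let $\mu=\bar n+N-1-k-l$, and let $d_l'$ be the coefficient $d_l$ at order $n'$. Their weight is $(-1)^{k+l}d_kd_l'\,[1-nn'/(\mu^2-\delta^2)]$, and Eq. (7) gives

$$g_\ell(s)=e^{-\bar ns}+nn'\,\frac{e^{-\bar ns}-e^{-\mu s}}{\mu^2-\bar n^2}.$$

Construct $X$ as in Section 3.3 with $n$ replaced by $\bar n$. Let $M$ count its nonzero summands, and set $\kappa=nn'/\bar n^2$. Then $\prod_rg_\ell(t_r)=\langle\kappa^Me^{-\mu X}\rangle$, and the same expression at $\mu=\delta$ equals $e^{-\delta t}$.

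The case $L=1$ identifies the connected scaling correlator as

$$S_{n,n'}(x)=Ae^{-\delta x}-\sum_{k,l}(-1)^{k+l}d_kd_l'\,\frac{nn'\,e^{-\mu x}}{\mu^2-\delta^2}.$$

Hence, for all products and for the Cauchy process,

$$K_{n,n'}=\big\langle\kappa^M\,[S_{n,n'}(X)+J_n(X)J_{n'}(X)]\big\rangle .$$

The other Fourier coefficients of the two-level correlation function follow from Eq. (2) and complex conjugation.
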